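# Active Detection without Adaptive Submodularity: A Short Proof of the Greedy Cost Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An object detector that can consult a human expert must decide which candidates to ask about. Chen et al. (2014) model this as covering the weighted edges of a voting graph, and they bound the number of queries made by the rule that maximizes expected coverage gain. Their argument combines a case analysis of the objective with the general theory of adaptive submodularity. How much of this is needed?

We give a self-contained proof from two short lemmas. If some policy reaches coverage $Q$ under every labeling with at most $k$ queries, then for $0<\beta<Q$ the greedy rule reaches expected coverage $Q-\beta$ within $k(\ln(Q/\beta)+1)$ queries. The proof uses neither adaptive submodularity nor independence, so the rule may be run with any prior, with expectations taken under that prior. The accompanying claim that $Q$ is reached with probability $1-\beta$ is false as printed. When $Q$ is the maximum coverage, we prove it with $1-\beta/\eta$, where $\eta$ is the smallest positive shortfall from $Q$. For integer-valued coverage, this gives the printed bound.

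## 1. Introduction

Automatic detectors make mistakes, and experts who can correct them have little time. In *active detection* (Chen et al., 2014), a base detector supplies votes for candidate objects, and an expert accepts or rejects one candidate at a time. Each answer accounts for some of the votes. The aim is to account for a target amount $Q$ of vote weight with few questions.

The main theoretical result of Chen et al. (their Corollary 3) compares a greedy rule with the best worst-case policy. For independent labels, it says that the rule reaches expected coverage $Q-\beta$ at cost

$$C_{greedy}\le \mathsf{OPT}_{wc}\left(\ln\frac Q\beta+1\right). \tag{1.1}$$

Their proof has three stages. It shows that the objective is submodular, by splitting the voting elements and checking cases. It then deduces adaptive submodularity from a theorem of Golovin & Krause (2011). Finally, it invokes that paper's analysis of greedy policies.

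Our proof is shorter for two reasons:

1. The coverage of an edge is the minimum of its weight and a sum of two elementary terms. The one inequality that we need can be read off this formula, without modifying the graph.
2. The benchmark in (1.1) must succeed on *every* labeling, so we may choose the labeling on which to run it. We give each candidate a label whose gain is at most its expected gain. The comparison with the optimal policy then involves a single set of answers, and no distribution over its executions.

In summary, this paper

- proves (1.1) with the same constant, for real-valued votes and arbitrary priors, without relying on any cited result;
- shows by example that the probability claim in Corollary 3 needs correcting; and
- proves a corrected claim when $Q$ is the maximum coverage, and a variant for any attainable $Q$ when the labels are independent and their probabilities are bounded away from zero.

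## 2. Related Work

**Greedy analysis through adaptive submodularity.** Asadpour & Nazerzadeh (2016) analyze the expected-gain rule for independent items, and Golovin & Krause (2011) extend the analysis to adaptive submodular objectives. Both bound the expected contribution of the random set that an optimal policy selects. This allows a comparison with the best *average-case* policy, which is more than (1.1) requires. The gap parameter $\eta$ and its use come from the covering theorems of Golovin & Krause. The error that Nan & Saligrama (2017) found in that work concerns its average-cost bound, which plays no role here.

**Worst-case interactive covering.** The closest argument to ours is that of Guillory & Bilmes (2010, Lemmas 5 and 6 of the arXiv version), who build on Hanneke (2006). They answer every question with its least useful response, and conclude that some question makes progress whatever its answer. Yuan & Tang (2022) use a sequential version of this adversary. These works assume a form of submodularity and study a different algorithm, which maximizes the *smallest* gain. The adversary in our Lemma 2 is that of Guillory & Bilmes. We add the observation that, since a minimum is at most a mean, it also controls the expected-gain rule and so replaces the adaptive theory in the proof of (1.1).

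**Submodular set functions.** The inequality in our Lemma 1 is a classical characterization of monotone submodularity, and the geometric decay in Theorem 3 is the classical greedy recursion (Nemhauser et al., 1978). It is also standard that maxima, concave functions of counts, sums and truncations behave well in this theory. Our step is to recognize the detection objective as a combination of these. We prove the facts that we use.

## 3. Active Detection as Edge Covering

**Votes and labels.** Let $\mathcal G=(\mathcal V,\mathcal H,\mathcal E)$ be a finite bipartite graph between voting elements and hypotheses. An edge $e=(v,h)$ has weight $w_e=w_{vh}\ge0$, and non-edges have weight zero. The edges are partitioned into clusters. Each hypothesis $h$ has an unknown label $Y_h\in\mathcal O=\{+1,-1\}$, which a query reveals at unit cost. An *observation set* is a subset of $\mathcal H\times\mathcal O$ with at most one label per hypothesis.

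**Coverage.** For any $S\subseteq\mathcal H\times\mathcal O$ and any edge $e=(v,h)$, put

$$n_e(S)=\big|\{(h',-1)\in S: h'\text{ has an edge in the cluster of }e\}\big|,\qquad m_e(S)=\max_{(h',+1)\in S}w_{vh'},$$

where an empty maximum is $0$. Let $q:\{0,1,2,\dots\}\to[0,1]$ be nondecreasing and concave, with $q(0)=0$. Chen et al. use $q(n)=1-\gamma^n$ for $\gamma\in[0,1]$, where $\gamma=0$ gives $q(n)=\min\{n,1\}$. Their objective (their Eqs. 4.3 and 4.4) is $F=\sum_{e\in\mathcal E}f_e$, where

$$f_e(S)=q(n_e(S))\,w_e+\min\big\{m_e(S),\ (1-q(n_e(S)))\,w_e\big\}. \tag{3.1}$$

For a set function $\varphi$ and a pair $t$, we write $\varphi(t\mid S)=\varphi(S\cup\{t\})-\varphi(S)$.

**The greedy rule.** Fix a prior $P$ on labelings. After observing $S$, the expected gain of a hypothesis $h$ is

$$\Delta(h\mid S)=\sum_{y\in\mathcal O}P(Y_h=y\mid S)\,F\big((h,y)\mid S\big). \tag{3.2}$$

> **Algorithm 1** (greedy active detection)
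> Set $S_0=\emptyset$. For $i=0,1,2,\dots$:
> choose $h\in\arg\max_{h'\in\mathcal H}\Delta(h'\mid S_i)$, breaking ties by any fixed rule;
> observe $Y_h$ and set $S_{i+1}=S_i\cup\{(h,Y_h)\}$.

A repeated query changes nothing, so $S_i$ is defined for all $i$. This is the rule that Chen et al. define and analyze in their Section 4.3, through their Eq. 4.5. Their pseudocode updates the weights in a way that does not always agree with (3.1). For example, it credits a negative label with a fraction $\gamma$ of the weight instead of $1-\gamma$. We follow their mathematical definition.

**Costs.** Fix a target $Q>0$ that some policy reaches under every labeling. Let $k=\mathsf{OPT}_{wc}$ be the least worst-case number of queries of such a policy. Since $F(\emptyset)=0$, we have $k\ge1$. Define

$$C_{greedy}=\min\{N:\mathbb E F(S_N)\ge Q-\beta\}.$$

We assume $0<\beta<Q$, since no query is needed otherwise. Finally, let $\eta>0$ be the smallest positive value of $Q-F(S)$ over observation sets $S$. If $F$ and $Q$ take integer values, then $\eta\ge1$.

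## 4. The Greedy Guarantee

We first establish one inequality for the objective. We then apply it to a single greedy step, and iterate.

### 4.1. The Objective as a Capped Sum

Moving the first term of (3.1) inside the minimum gives

$$f_e=\min\{w_e,\ u_e\},\qquad u_e(S)=w_e\,q(n_e(S))+m_e(S). \tag{4.1}$$

In particular, $F$ is nondecreasing, so all gains are nonnegative.

**Lemma 1.** *For all $S,T\subseteq\mathcal H\times\mathcal O$,*

$$F(T)\le F(S)+\sum_{t\in T}F(t\mid S). \tag{4.2}$$

The idea is that a maximum and a concave function of a count each satisfy (4.2), and that adding and capping preserve it. The details take a few lines and are in Appendix A.

### 4.2. One Greedy Step

**Lemma 2.** *For any prior and any observation set $S$ of positive probability,*

$$Q-F(S)\le k\cdot\max_h\Delta(h\mid S).$$

*Proof.* Let $d=\max_h\Delta(h\mid S)\ge0$. Since (3.2) is an average, each hypothesis $h$ has a label $z_h$ with $F((h,z_h)\mid S)\le d$. Run the optimal policy on the labeling $z$. It observes a set $T$ of at most $k$ pairs $(h,z_h)$, and $F(T)\ge Q$. By Lemma 1, $Q\le F(T)\le F(S)+kd$. □

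### 4.3. The Main Result

**Theorem 3.** *Suppose that $Q$ is attainable under every labeling and that $0<\beta<Q$. Run Algorithm 1 with any prior $P$.*

*(a) Its cost satisfies*

$$C_{greedy}\le\left\lceil \mathsf{OPT}_{wc}\ln\frac Q\beta\right\rceil\le\mathsf{OPT}_{wc}\left(\ln\frac Q\beta+1\right).$$

*(b) If $F\le Q$ on all observation sets, then $P(F(S_N)\ge Q)\ge1-\beta/\eta$ for every $N\ge C_{greedy}$. If also $F$ is integer-valued, this probability is at least $1-\beta$.*

*Proof.* Let $D_i=Q-\mathbb EF(S_i)$. Given $S_i$, the next query raises $F$ by $\max_h\Delta(h\mid S_i)$ in expectation. Lemma 2 therefore gives $D_{i+1}\le(1-1/k)D_i$, and so

$$D_N\le Q(1-1/k)^N<Qe^{-N/k}\qquad(N\ge1). \tag{4.3}$$

Taking $N=\lceil k\ln(Q/\beta)\rceil$ gives $D_N<\beta$, which proves (a).

In (b), the shortfall $Q-F(S_N)$ is either $0$ or at least $\eta$. Hence $\eta\,P(F(S_N)<Q)\le D_N\le\beta$. Here $Q$ is a value of $F$, so $\eta\ge1$ when $F$ is integer-valued. □

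Part (a) is the cost bound of Chen et al., without their independence assumption. Part (b) is the corrected form of their probability claim. The remainder of this section gives supplements that the proof does not need.

**Every labeling.** Under the hypothesis of (b), let $P$ have full support and take $\beta=\eta\min_yP(y)$. Since (4.3) is strict, the failure probability after $\lceil k\ln(Q/\beta)\rceil$ queries is below $\min_yP(y)$. Thus $Q$ is reached under every labeling.

**Labels of probability zero.** For a factorial prior, one may prefer to define $\mathsf{OPT}_{wc}$ using only labelings in the support. Lemma 2 still holds. Choose each $z_h$ among the labels of positive conditional probability, so that $z$ lies in the support.

**Recovering the original lemmas.** Taking $T=S\cup\{s,t\}$ in (4.2) gives $F(t\mid S\cup\{s\})\le F(t\mid S)$. Iterating shows that $F$ is submodular. For a factorial prior, the probabilities in (3.2) do not depend on $S$ while $h$ is unqueried, and $\Delta(h\mid S)=0$ afterwards. So $\Delta(h\mid S)$ cannot increase as $S$ grows, which is adaptive submodularity. This recovers Lemmas 1 and 2 of Chen et al.

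**Targets below the maximum.** Part (a) allows $F$ to exceed $Q$, but part (b) does not. This matters when $\gamma>0$: the all-negative labeling then leaves some weight uncovered, so every attainable $Q$ is below the maximum of $F$. One remedy is to run the algorithm on $\min\{F,Q\}$. This function satisfies (4.2) by the capping step in Appendix A, so both parts of Theorem 3 apply to it. For the unmodified algorithm we have the following.

**Proposition 4.** *Let $Q$ and $\beta$ be as in Theorem 3, with no assumption that $F\le Q$. Suppose that $P$ is factorial and gives both labels of every hypothesis probability at least $p>0$. Then*

$$P(F(S_N)\ge Q)\ge1-\beta/\eta\qquad\text{whenever }N\ge\max\{k,1/p\}\ln(Q/\beta).$$

For the uniform prior and $k\ge2$, the budget in (1.1) therefore suffices. The proof is in Appendix A.

## 5. Examples

The first two examples use uniform independent labels and $\gamma=0$. They show that the printed claim $P(F\ge Q)\ge1-\beta$ fails without the conditions in Theorem 3(b). The last two concern the original route to the theorem.

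**The gap cannot be omitted.** Let $h_1,h_2,h_3$ receive votes from $\{a,b\}$, $\{c,d\}$ and $\{b,c\}$, respectively. Give all six edges weight $1/12$, and let the edges at each voting element form one cluster. With either label, a query covers exactly the edges at its voting elements.

Take $Q=1/2$, the maximum of $F$. Querying $h_1$ and $h_2$ is optimal, so $k=2$. Greedy starts with $h_3$, and its successive values are $4/12$, $5/12$ and $6/12$. For $\beta=1/3$ we get $C_{greedy}=1$, and the right side of (1.1) is less than $3$. Within that budget, greedy reaches $Q$ with probability $0$, whereas the printed claim requires $2/3$.

**Overshooting cannot be ignored.** Join one voting element to three hypotheses by unit edges in distinct clusters. Take $Q=2$ and $\beta=1/4$, so that $k=2$ and $\eta=1$. The first query gives coverage $3$ or $1$ with equal probability. Hence $C_{greedy}=1$, but $P(F(S_1)\ge Q)=1/2<1-\beta$.

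**Correlated labels.** Take two disjoint unit edges in distinct clusters, with $\gamma=1/2$, and let both labels equal the same fair coin. The expected gain of the second hypothesis rises from $3/4$ to $1$ when the first is found to be positive. Adaptive submodularity fails, yet Theorem 3(a) applies to every $Q\le1$.

**Splitting a voting element.** The original submodularity proof splits each voting element into elements whose outgoing weights are equal. Done in the natural way, this can change the objective. Let $w_{vh}=2$ and $w_{vh'}=1$, with distinct clusters and $\gamma=1/2$. Observe that $h$ is negative and $h'$ is positive. Then (3.1) gives $f_{(v,h)}=2$.

Now split $v$ into one element with unit votes for $h$ and $h'$, and another with a unit vote for $h$. The two pieces of $(v,h)$ have total coverage only $1+1/2$. Working with (4.1) avoids this difficulty.

## 6. Conclusion

The cost bound for greedy active detection follows from one inequality for a capped sum, applied to one run of the optimal policy on unfavorable labels. Independence and adaptive submodularity are unnecessary because the benchmark must succeed on every labeling. The probability claim does not hold as originally printed, and Theorem 3(b) and Proposition 4 give corrected versions under their stated conditions.

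## A. Proofs

*Proof of Lemma 1.* All the functions below are nondecreasing, so we may assume $T\ne\emptyset$. Inequality (4.2) is preserved by nonnegative linear combinations. It therefore suffices to check it for the ingredients of (4.1), for a fixed edge $e$.

- *The maximum.* Some $t\in T$ has $m_e(\{t\})=m_e(T)$. Hence $m_e(T)\le m_e(S)+m_e(t\mid S)$, and the other gains are nonnegative.

- *The count.* Let $n=n_e(S)$ and $j=n_e(T\setminus S)$. Each of the $j$ counted pairs has gain $q(n+1)-q(n)$. By monotonicity and concavity,
$$q(n_e(T))\le q(n+j)\le q(n)+j\big(q(n+1)-q(n)\big).$$
Together with the previous item, this shows that $u_e$ satisfies (4.2).

- *The cap.* If $f_e(S\cup\{t\})=w_e$ for some $t\in T$, the right side of (4.2) for $f_e$ is at least $w_e\ge f_e(T)$. Otherwise $f_e$ agrees with $u_e$ at every $S\cup\{t\}$, and hence at $S$. The right sides for $f_e$ and $u_e$ are then equal, and $f_e(T)\le u_e(T)$. □

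*Proof of Proposition 4.* Let $K=\max\{k,1/p\}$ and $R_i=\max\{Q-F(S_i),0\}$. The sequence $R_i$ never increases. Condition on $S_i$ with $R_i>0$. By Lemma 2, the next query has expected gain at least $R_i/k>0$, so it concerns a new hypothesis.

If neither label takes $F$ above $Q$, then $R_i$ drops by at least $R_i/k$ in expectation. Otherwise it drops to $0$ with probability at least $p$. In both cases $\mathbb E[R_{i+1}\mid S_i]\le(1-1/K)R_i$. Therefore

$$\eta\,P(F(S_N)<Q)\le\mathbb ER_N\le Qe^{-N/K}\le\beta.\qquad\square$$
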